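\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{appendix}
\usepackage[colorlinks]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{The Rate of Convergence of Random Walk Metropolis-Hastings for Every Log-Concave Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for random walk Metropolis-Hastings with a light-tailed target are usually obtained from smoothness or curvature conditions that keep the acceptance probability away from zero. Here the rate is determined for every log-concave target $F$ on $\R^p$, without such conditions. From every starting point, the logarithm of the total variation distance after $n$ steps has the same order as $\log\int e^{-na}\,dF$, where $a(x)$ is the probability of accepting a move from $x$.

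The rate need not be geometric when $p\ge2$. It is always at least as fast as $\exp(-cn^{1/p})$, and at least as fast as $\exp(-cn^{2/(p+1)})$ under strong log-concavity. Neither exponent can be improved. The main technical result is that the chain of accepted moves always has a spectral gap, and for Gaussian proposals its worst-case dependence on the dimension is found.

The results identify the ergodic averages with finite asymptotic variance, give an exponential family for which a Gaussian prior never yields geometric ergodicity, and establish geometric ergodicity for log-concave generalized linear models with the usual priors.
\end{abstract}

\section{Introduction}

Random walk Metropolis-Hastings (RWMH) is often the first Markov chain Monte Carlo method tried on a posterior distribution, and log-concave posteriors are usually regarded as the easy case. The rate of convergence matters both for deciding how long to simulate and for the central limit theorem (CLT) behind Monte Carlo standard errors \cite{jones04}. It is therefore natural to ask how fast RWMH converges when log-concavity is all that is known.

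On the real line the convergence is geometric \cite{mt96}. On $\R^p$ the classical sufficient conditions for geometric ergodicity are superexponentially light tails together with a curvature condition on the contours of the target density \cite{jh00,rt96}. The curvature condition is an obstacle in models as common as Poisson regression \cite{jg12}. Bhattacharya and Jones \cite[Theorem 1 and Proposition 1(ii)]{bj23} assert that log-concavity can replace it. They conclude that RWMH is geometrically ergodic for every exponential family posterior with a strongly log-concave prior \cite[Theorem 2]{bj23}.

Both assertions turn out to be false in every dimension $p\ge2$. The drift argument needs a cone of acceptable proposals with its vertex at the current state $x$ and with a fixed aperture. Convexity does supply a cone, but its aperture can be of order $1/\|x\|$. The purpose of this paper is to find what holds instead.

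Let $F$ be the target, $P$ the RWMH kernel, and $a(x)$ the probability of accepting a proposal made from $x$. The main result, Theorem~\ref{thm:rate}, is that for every log-concave $F$ and every starting point $x$,
\begin{equation}\label{eq:informal}
\log\|P^n(x,\cdot)-F\|_{TV}\ \asymp\ \log\int e^{-na(y)}F(dy),\qquad n\to\infty .
\end{equation}
Thus the rate, geometric or not, can be read from a one-step quantity. If $F$ has tails no heavier than $\exp(-b\|x\|^s)$, the slowest possible rate is
\begin{equation}\label{eq:informal2}
\exp\{-c\,n^{s/(s+p-1)}\};
\end{equation}
see Theorem~\ref{thm:worst}. Although geometric ergodicity can be lost, its usual statistical consequence survives: a CLT holds for every log-concave target and every function with more than two moments. All of this rests on Theorem~\ref{thm:jump}, which shows that the chain obtained by deleting the rejections always has a spectral gap.

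There is a good deal of related work. Andrieu, Lee, Power and Wang \cite{alpw24} bound the spectral gap of RWMH using isoperimetry and $\inf_x a(x)$. With \cite{bobkov99} and \cite[Proposition 5.1]{rt96}, their results already show that Gaussian RWMH with a positive log-concave target is geometrically ergodic exactly when $\inf_xa(x)>0$. Recent work extends such bounds to certain non-smooth or steep potentials \cite{lt26,power26} and transfers Poincar\'e inequalities directly from diffusions \cite{direct26}. These bounds on the gap go through a uniform lower bound on $a$, which does not exist in the examples below. Lower bounds on the total variation distance in terms of $a$ at the starting point are given in \cite{brown22}. Warm-start bounds for the ball walk cover all log-concave targets but depend polynomially on the accuracy \cite{lv07}. Subgeometric rates are well understood when they are caused by heavy tails \cite{dfms04}. Narrowing ridges were known to destroy geometric ergodicity for light-tailed targets that are not log-concave, such as $\exp(-x^2-x^2y^2-y^2)$ \cite{jh00,rt96}. The closest precedent for Theorem~\ref{thm:jump} is the analysis of the speedy walk for the uniform distribution on a convex body \cite{kls97}.

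Section~\ref{sec:jump} defines the algorithm and studies its accepted moves. Section~\ref{sec:rate} establishes \eqref{eq:informal} and \eqref{eq:informal2} and applies them to exponential families. Generalized linear models are treated in Section~\ref{sec:glm}. Section~\ref{sec:lines} shows that a single strongly log-concave target defeats every random walk proposal, as well as hit-and-run and the random scan Gibbs sampler. The longer proofs are in the appendices.

\section{The Accepted Moves of RWMH}\label{sec:jump}

The following assumptions are in force through Section~\ref{sec:glm}.

\begin{assumption}\label{assm:target}
The distribution $F$ has Lebesgue density $f=e^{-U}$, where $U:\R^p\to(-\infty,\infty]$ is convex.
\end{assumption}

\begin{assumption}\label{assm:proposal}
The proposal density is $q(\|x-y\|)$, where $q:[0,\infty)\to(0,\infty)$ is non-increasing.
\end{assumption}

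Gaussian and Student proposals with any scale matrix are covered after a linear change of variables. The state space $\X$ is the interior of $\{f>0\}$, and $f$ is set to zero off $\X$. Recall that $f$ is bounded, is continuous on $\X$, and satisfies $\int e^{b\|x\|}F(dx)<\infty$ for some $b>0$. Let $\Sigma$ be the covariance matrix of $F$ and $\|\Sigma\|$ its largest eigenvalue. Unless described as universal, positive constants $c$ and $C$ may depend on $f$ and $q$ and may change from line to line.

For $x\in\X$ set
\[
\alpha(x,y)=1\wedge\frac{f(y)}{f(x)},\qquad a(x)=\int\alpha(x,x+z)\,q(\|z\|)\,dz,\qquad a_*=\inf_{x\in\X}a(x).
\]
Then $0<a(x)<1$, and $a$ is continuous on $\X$ by dominated convergence. The RWMH kernel is
\begin{equation}\label{eq:kernel}
P(x,dy)=a(x)\tilde P(x,dy)+\{1-a(x)\}\delta_x(dy),\qquad
\tilde P(x,dy)=\frac{\alpha(x,y)\,q(\|x-y\|)}{a(x)}\,dy .
\end{equation}
It is reversible with respect to $F$ and Harris recurrent \cite{tierney94}. With $J(x,y)=\{f(x)\wedge f(y)\}\,q(\|x-y\|)$, its Dirichlet form on $L^2(F)$ is
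\[
\D(g)=\langle g,(I-P)g\rangle=\frac12\iint\{g(x)-g(y)\}^2J(x,y)\,dx\,dy,
\]
and $\Gap(P)=\inf_g\D(g)/\Var_F(g)$.

The kernel $\tilde P$ describes the successive accepted states. It is reversible with respect to the density proportional to $a(x)f(x)=\int J(x,y)\,dy$. Its spectral gap is the largest $\gamma$ such that
\begin{equation}\label{eq:gamma}
\gamma\,\inf_{m\in\R}\int(g-m)^2a\,dF\le\D(g)
\end{equation}
for all bounded measurable $g$, or equivalently, by truncation, for all $g$ with $\int g^2a\,dF<\infty$. Indicators of small balls show that $\gamma\le1$.

\begin{theorem}\label{thm:jump}
Under Assumptions~\ref{assm:target} and~\ref{assm:proposal}, $\gamma>0$. There is a universal $c_0>0$ such that, for the proposal $N(x,\sigma^2I)$ with any $\sigma>0$,
\begin{equation}\label{eq:jump}
\gamma\ge\frac{c_0}{p^2\,(1+\|\Sigma\|/\sigma^2)} .
\end{equation}
The factor $p^2$ cannot be replaced by $o(p^2)$.
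\end{theorem}
\begin{proof}
See Appendix~\ref{app:jump}.
\end{proof}

It follows that
\begin{equation}\label{eq:gap}
\gamma\,a_*\le\Gap(P)\le a_* .
\end{equation}
The first inequality is immediate from \eqref{eq:gamma}, and the second is the familiar bound from indicators of small balls. While $a_*$ may vanish, $a$ cannot decay quickly.

\begin{proposition}\label{prop:cone}
There is $c>0$ such that $a(x)\ge c\,(1+\|x\|)^{1-p}$ for all $x\in\X$.
\end{proposition}
\begin{proof}
After a translation, $\X$ contains a closed ball $D$ of radius $r\le1$ centered at $0$. Let $K$ be the convex hull of $x$ and $D$. For $y\in K$, log-concavity gives $f(y)\ge f(x)\wedge\min_Df$, so $\alpha(x,y)\ge\min_Df/\sup f$. The set $K$ contains $D$ and a cone of height $\|x\|$ over a $(p-1)$-dimensional ball of radius $r$. Hence its volume is at least $c(1+\|x\|)$. Shrinking $K$ toward $x$ by the factor $1+\|x\|$ gives a subset of $K$ that lies within distance $1$ of $x$ and has volume at least $c(1+\|x\|)^{1-p}$. The proposal density is at least $q(1)$ on this subset.
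\end{proof}

\subsection{Application to Central Limit Theorems}

For $g\in L^2(F)$ let $v(g)=\lim_n n^{-1}\Var\sum_{i=1}^ng(X_i)\in[0,\infty]$, computed for the stationary RWMH chain. Deligiannidis and Lee \cite{dl18} showed that a spectral gap for the accepted moves leads to an exact criterion for $v(g)<\infty$. By Theorem~\ref{thm:jump}, their criterion applies to every log-concave target. A short derivation is included.

\begin{corollary}\label{cor:clt}
If $g\in L^2(F)$ and $\int g\,dF=0$, then
\[
\int\frac{g^2}{a}\,dF\ \le\ v(g)+\int g^2\,dF\ \le\ \frac2\gamma\int\frac{g^2}{a}\,dF .
\]
In particular, $n^{-1/2}\sum_{i=1}^ng(X_i)$ converges in law to $N(0,v(g))$ from every starting point if $\int g^2(1+\|x\|)^{p-1}dF<\infty$. This holds whenever $\int|g|^{2+\delta}dF<\infty$ for some $\delta>0$.
\end{corollary}
\begin{proof}
By the spectral theorem, $v(g)+\int g^2dF=2\sup_{h\in L^2(F)}\{2\langle g,h\rangle-\D(h)\}$. Since $g$ has mean zero, Cauchy--Schwarz and \eqref{eq:gamma} give $\langle g,h\rangle^2\le\gamma^{-1}\D(h)\int g^2a^{-1}dF$, which yields the upper bound. For the lower bound use $\D(h)\le2\int h^2a\,dF$, take $h=g\,1\{a>\ell\}/(2a)$, and let $\ell\downarrow0$. When $v(g)<\infty$ the CLT holds in stationarity \cite{kv86}, and then from every starting point by Harris recurrence \cite[Proposition 17.1.6]{meyn09}. The sufficient conditions follow from Proposition~\ref{prop:cone} and H\"older's inequality.
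\end{proof}

\section{Determining the Rate of Convergence}\label{sec:rate}

Define
\[
\Delta_n(x)=\|P^n(x,\cdot)-F\|_{TV}=\sup_A|P^n(x,A)-F(A)|,\qquad H(n)=\int e^{-na(y)}F(dy).
\]
Notice that $H(n)^{1/n}\to e^{-a_*}$, so $H$ decays geometrically if and only if $a_*>0$.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{assm:target} and~\ref{assm:proposal} there is $c>0$, and for each $x\in\X$ there are $C(x),M(x)\in(0,\infty)$, such that for all $n\ge1$
\begin{equation}\label{eq:rate}
\frac{H(n)^{C(x)}}{M(x)}\ \le\ \Delta_n(x)\ \le\ M(x)\,H(n)^{c}.
\end{equation}
If $a_*=0$, one may take $C(x)=8$. For a Gaussian proposal one may take $c=\gamma/8$, and explicitly
\begin{equation}\label{eq:explicit}
\Delta_{2n}(x)\le\{1-a(x)\}^n+2\left\{\frac{q(0)}{a(x)f(x)}\right\}^{1/2}H(n)^{\gamma/4}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

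The lower bound holds for all $n$ and all starting points. Thus a chain started at the mode is eventually slowed by remote regions of low acceptance, and convergence is geometric either from every point or from none. The next result shows how slow it can be.

\begin{theorem}\label{thm:worst}
Let Assumptions~\ref{assm:target} and~\ref{assm:proposal} hold.
\begin{enumerate}
\item[(i)] If $\int\exp(b\|x\|^s)F(dx)<\infty$ for some $b>0$ and $s\ge1$, then there are $c>0$ and a finite function $M$ such that, for all $x\in\X$ and $n\ge1$,
\[
\Delta_n(x)\le M(x)\exp\{-c\,n^{s/(s+p-1)}\}.
\]
\item[(ii)] Let $p\ge2$ and $s>1$. Write $x=(t,y)\in\R\times\R^{p-1}$ and let
\begin{equation}\label{eq:extremal}
f(x)\propto\exp\left\{-\|x\|^s-\frac{|t|^s}{(1-\|y\|)^{s-1}}\right\},\qquad\|y\|<1 .
\end{equation}
This density is log-concave and satisfies the condition in (i). For every proposal there are $C<\infty$ and a finite function $M$ such that, for all $x\in\X$ and $n\ge1$,
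\[
\Delta_n(x)\ge M(x)^{-1}\exp\{-C\,n^{s/(s+p-1)}\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:cone}, $H(n)\le F(\|x\|>R)+\exp\{-cn(1+R)^{1-p}\}$ for every $R>0$. Taking $R=n^{1/(s+p-1)}$ gives
\begin{equation}\label{eq:Hupper}
H(n)\le C\exp\{-c\,n^{s/(s+p-1)}\},
\end{equation}
and (i) follows from Theorem~\ref{thm:rate}. Part (ii) is proved in Appendix~\ref{app:ridge}.
\end{proof}

Every log-concave target satisfies (i) with $s=1$, which gives the rate $\exp(-cn^{1/p})$. For $p=1$ this recovers the geometric convergence in \cite{mt96}. For $p\ge2$, letting $s\downarrow1$ in (ii) shows that no exponent larger than $1/p$ is valid for all log-concave targets. Every strongly log-concave target satisfies (i) with $s=2$, and \eqref{eq:extremal} is strongly log-concave when $s=2$. Hence $2/(p+1)$ is the exact exponent for that class.

\subsection{Application to Exponential Family Models}

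The slow convergence in Theorem~\ref{thm:worst}(ii) is not caused by the restricted support or by a lack of differentiability. Let $p\ge2$ and $\omega(t)=t^2/\log(e+|t|)$. Take independent $T\sim N(0,1)$, $Z\sim N(0,I_{p-1})$, and $\xi$ uniform on $\{-1,1\}^{p-1}$. Let $\nu$ be the law of $(T,\ \omega(T)\xi+Z)$, and consider the natural exponential family
\begin{equation}\label{eq:family}
\exp\{\langle x,\theta\rangle-\psi(\theta)\}\,\nu(dx),\qquad\psi(\theta)=\log\int e^{\langle x,\theta\rangle}\nu(dx).
\end{equation}
Since $\omega(t)=o(t^2)$, the cumulant function $\psi$ is finite on $\R^p$. With a $N(0,I)$ prior the posterior density is positive, real analytic, strongly log-concave, and superexponentially light.

\begin{theorem}\label{thm:expfam}
Consider the model \eqref{eq:family} with a $N(0,I)$ prior, any non-empty sample, and any proposal satisfying Assumption~\ref{assm:proposal}. There are $c,C>0$ and a finite function $M$ such that, for all $\theta\in\R^p$ and $n\ge2$,
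\[
M(\theta)^{-1}\exp\{-C\,n^{2/(p+1)}\log^2n\}\le\Delta_n(\theta)\le M(\theta)\exp\{-c\,n^{2/(p+1)}\}.
\]
In particular, RWMH is not geometrically ergodic.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:worst}(i). For the lower bound see Appendix~\ref{app:ridge}.
\end{proof}

This is a counterexample to \cite[Theorem 2]{bj23}. Theorem~\ref{thm:worst}(i) and Corollary~\ref{cor:clt} replace that statement for all of the models it considers. Geometric ergodicity can also fail for a strongly convex polynomial potential.

\begin{example}
On $\R^3$ let $S=x^{24}+y^8+z^6$ and, up to an additive constant,
\[
U(x,y,z)=3S^3+x^2y^{10}z^{10}+x^2+y^2+z^2 .
\]
Suppose $xyz\ne0$, fix a direction $w$, and put $A=w_2/y+w_3/z$. The second derivative of $x^2y^{10}z^{10}$ in direction $w$ is
\[
x^2y^{10}z^{10}\left\{2\Big(\frac{w_1}{x}+10A\Big)^2-100A^2-10\Big(\frac{w_2^2}{y^2}+\frac{w_3^2}{z^2}\Big)\right\}
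\ge-210\,S^2\,(y^6w_2^2+z^4w_3^2),
\]
because $x^2y^2z^{10}\le S^2$ and $x^2y^{10}z^4\le S^2$. The second derivative of $3S^3$ is at least $9S^2(56y^6w_2^2+30z^4w_3^2)$. By continuity, $\nabla^2U\ge2I$ everywhere.

Let $x_k=(0,k^3,k^4)$. Since $U(x,y,z)\ge U(0,y,z)+x^2y^{10}z^{10}$, every fixed increment $w$ satisfies
\[
U(x_k+w)-U(x_k)\ge w_1^2k^{70}-O(k^{69}).
\]
Dominated convergence gives $a(x_k)\to0$, so RWMH is not geometrically ergodic.
\end{example}

\section{Application to Bayesian Generalized Linear Models}\label{sec:glm}

Regression posteriors have additional structure that rules out these examples.

\begin{assumption}\label{assm:glm}
The posterior is proper and $U(\theta)=\sum_{i=1}^N\phi_i(\langle x_i,\theta\rangle)$ for non-zero vectors $x_i\in\R^p$ and convex functions $\phi_i:\R\to(-\infty,\infty]$.
\end{assumption}

This covers every likelihood whose factors are log-concave in the linear predictors, including Poisson, logistic, probit, complementary log-log and quantile regression. The prior may be flat, Gaussian, or a product of log-concave densities, and it may be restricted to a polyhedron. No growth or smoothness condition is placed on the $\phi_i$. The hyperplanes $\{z:\langle x_i,z\rangle=0\}$ cut $\R^p$ into finitely many closed cones with non-empty interior. Let $\mathcal C$ be the collection of these cones.

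\begin{theorem}\label{thm:glm}
Under Assumptions~\ref{assm:proposal} and~\ref{assm:glm}, RWMH is geometrically ergodic. For any $\theta_0\in\X$,
\[
0<\gamma\,\min_{\Gamma\in\mathcal C}\int_\Gamma\alpha(\theta_0,\theta_0+z)\,q(\|z\|)\,dz\ \le\ \Gap(P)\ \le\ a(\theta_0).
\]
\end{theorem}
\begin{proof}
Fix $\theta\in\X$, choose $\Gamma\in\mathcal C$ containing $\theta_0-\theta$, and let $z\in\Gamma$. Put $r_i=\langle x_i,\theta_0\rangle$, $s_i=\langle x_i,\theta-\theta_0\rangle$ and $t_i=\langle x_i,z\rangle$. Then $s_it_i\le0$, so $r_i$ and $r_i+s_i+t_i$ both lie between $r_i+s_i$ and $r_i+t_i$. The two pairs have the same sum, and convexity gives
\[
\phi_i(r_i+s_i+t_i)+\phi_i(r_i)\le\phi_i(r_i+s_i)+\phi_i(r_i+t_i).
\]
Summing over $i$ yields $U(\theta+z)-U(\theta)\le U(\theta_0+z)-U(\theta_0)$. Hence $a(\theta)\ge\int_\Gamma\alpha(\theta_0,\theta_0+z)q(\|z\|)\,dz$. Each of these finitely many integrals is positive, so $a_*>0$. The claims follow from Theorem~\ref{thm:rate} and \eqref{eq:gap}.
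\end{proof}

Special cases were known, for instance logistic regression and certain Poisson models with Gaussian priors \cite{cmw01,vfj19}. Others follow from \cite{alpw24,power26} when derivative bounds are available. Theorem~\ref{thm:glm} also includes Poisson regression with a flat or conjugate prior, whose tails may be only exponential, and it needs no change of variables of the kind used in \cite{jg12}.

\section{Lower Bounds for Other Samplers Using Spectral Theory}\label{sec:lines}

One might hope to restore geometric ergodicity with a proposal outside Assumption~\ref{assm:proposal}, or by sampling exactly along lines. Call a kernel $P$ a \emph{line sampler} for $F$ if
\[
P=\int P_v\,\zeta(dv),
\]
where $\zeta$ is a probability measure on the unit sphere and each $P_v$ is an $F$-reversible kernel with $P_v(x,x+\R v)=1$. Hit-and-run and the random scan coordinatewise Gibbs sampler are line samplers. So is RWMH with any symmetric increment distribution, as is seen by conditioning on the line containing the increment.

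\begin{theorem}\label{thm:lines}
For each $p\ge2$ there is a positive, strongly log-concave density on $\R^p$ for which every line sampler has spectral gap zero, and hence is not geometrically ergodic.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lines}.
\end{proof}

By contrast, hit-and-run and its coordinate version have a spectral gap for the uniform distribution on any convex body \cite{kv26,lv06}. Theorem~\ref{thm:lines} shows that those gaps do not extend to general log-concave densities, even qualitatively.

\section{Final Remarks}

For a log-concave target, the accepted moves of RWMH always have a spectral gap, and any failure of geometric convergence is due to the time spent rejecting. The distribution of the acceptance probability under the target then determines both the rate of convergence and the class of functions with finite asymptotic variance.

The rate has been identified up to constant factors in the exponent, and these factors have not been matched. The lower bounds describe the eventual decay of the error, so they do not prevent a chain from reaching a moderate accuracy quickly. Finally, although \eqref{eq:jump} is polynomial in the dimension, the acceptance bounds in Proposition~\ref{prop:cone} and Theorem~\ref{thm:glm} can be exponentially small in $p$. Some such dependence is unavoidable, since $a_*\le2^{-p}$ for the uniform distribution on a cube.

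\begin{appendices}

\section{Proofs for Section~\ref{sec:jump}}\label{app:jump}

\subsection{Preliminary results}

Three classical facts are used.
\begin{enumerate}
\item[(F1)] Marginals of a log-concave density are log-concave \cite{prekopa73}.
\item[(F2)] A density proportional to the product of a log-concave function and the $N(x,\sigma^2I)$ density has covariance matrix at most $\sigma^2I$ \cite{bl76}.
\item[(F3)] There is a universal $C_0$ such that, if $V$ has a log-concave density and $h$ is bounded and locally Lipschitz, then
$\Var h(V)\le C_0\,\E\|V-\E V\|^2\ \E\|\nabla h(V)\|^2$ \cite{bobkov99,kls95}.
\end{enumerate}
Let $u_0=\inf U>-\infty$ and let $\bar x$ be the mean of $F$. The next lemma records two consequences of a standard dilation argument.

\begin{lemma}\label{lem:dilate}
(i) If $V$ has density proportional to $e^{-W}$ on $\R^d$ with $W$ convex, then
$\E\{d+1+W(V)-\inf W\}^2\le4(d+1)^2$.

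(ii) For every $z\in\X$, $\ \|z-\bar x\|^2\le e\,\|\Sigma\|\,\{p+1+U(z)-u_0\}^2$.
\end{lemma}
\begin{proof}
(i) Let $\delta=1/(d+1)$ and take $z$ with $W(z)<\infty$. By convexity,
\[
(1-\delta)^{-d}\int e^{-W}=\int e^{-W((1-\delta)w+\delta z)}dw\ge\int e^{-(1-\delta)W(w)-\delta W(z)}dw .
\]
Letting $W(z)\downarrow\inf W$ gives $\E e^{\delta\{W(V)-\inf W\}}\le(1-\delta)^{-d}\le e$. Now use $(1+t)^2\le4e^{t-1}$ for $t\ge0$.

(ii) Put $t=U(z)-u_0$ and $\delta=1/(p+t+1)$. Log-concavity gives $f((1-\delta)w+\delta z)\ge e^{-\delta t}f(w)$ for all $w$. So if $X\sim F$, the density of $X'=(1-\delta)X+\delta z$ is at most $(1-\delta)^{-p}e^{\delta t}f\le ef$. For every unit vector $w$,
\[
\delta^2\langle z-\bar x,w\rangle^2=\{\E\langle X'-\bar x,w\rangle\}^2\le\E\langle X'-\bar x,w\rangle^2\le e\|\Sigma\|. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
Let $a_1(x)=\int_{\|z\|\le1}\alpha(x,x+z)\,dz$. There is $C$, depending only on $q$ and $p$, such that $q(1)a_1\le a\le Ca_1$ on $\X$.
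\end{lemma}
\begin{proof}
The first inequality is clear. For $r\ge1$, log-concavity gives $\alpha(x,x+rz)\le\alpha(x,x+z)$. Hence $\int_{\|z\|\le r}\alpha(x,x+z)\,dz\le(1\vee r)^pa_1(x)$ for every $r\ge0$. For $0<\ell<q(0)$ the set $\{z:q(\|z\|)>\ell\}$ is a ball of some radius $r_\ell$, and $\int_0^{q(0)}r_\ell^p\,d\ell<\infty$ because the proposal density is integrable. Integrating over $\ell$ gives $a(x)\le a_1(x)\int_0^{q(0)}(1\vee r_\ell)^pd\ell$.
\end{proof}

\subsection{Theorem~\ref{thm:jump} for Gaussian proposals}

The kernel $\tilde P(x,\cdot)$ can vary arbitrarily fast in $x$, because it depends on $U(x)$. The idea is to make the level $U(x)$ a separate variable and to soften the dependence on it. Lifting to the epigraph is familiar from slice sampling and from \cite{kv25}. Bounding the derivative of a conditional mean by a conditional variance is standard in localization arguments; see, e.g., \cite{ce25}.

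Let the proposal be $N(x,\sigma^2I)$. For $(x,u)\in\R^{p+1}$ and $y\in\X$ define
\[
k(x,u,y)=q(\|x-y\|)\,e^{-2(U(y)-u)_+},\qquad\pi(x,u,y)=1\{u>U(x)\}\,e^{-u}\,k(x,u,y),
\]
and set both to zero for $y\notin\X$. The function $\pi$ is log-concave. Its integral over $u>U(x)\vee U(y)$ is $J(x,y)$. If $U(y)>U(x)$, the remaining values of $u$ contribute
\[
q(\|x-y\|)\int_{U(x)}^{U(y)}e^{u-2U(y)}du\le J(x,y).
\]
Therefore
\begin{equation}\label{eq:sandwich}
J(x,y)\le\int\pi(x,u,y)\,du\le2J(x,y).
\end{equation}
Let $(X,L,Y)$ have density $\pi/\mathcal Z$, where $\mathcal Z=\int\pi$.

Fix a bounded measurable $g$. For $(x,u)\in\R^{p+1}$ let $h(x,u)$ and $\varsigma^2(x,u)$ be the mean and variance of $g$ under the probability density proportional to $k(x,u,\cdot)$, which is the conditional density of $Y$ given $(X,L)=(x,u)$. The function $h$ is bounded and locally Lipschitz. Differentiating under the integral gives, almost everywhere,
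\[
\nabla_xh=\sigma^{-2}\Cov_{x,u}\{g(Y),Y\},\qquad\partial_uh=2\Cov_{x,u}\big(g(Y),1\{U(Y)>u\}\big).
\]
By (F2) and Cauchy--Schwarz, $\sigma^2\|\nabla_xh\|^2\le\varsigma^2$. An indicator has variance at most $1/4$, so $(\partial_uh)^2\le\varsigma^2$. By (F1), the vector $V=(X/\sigma,L)$ is log-concave. Applying (F3) with $\Theta=\E\|V-\E V\|^2$ gives
\begin{align*}
\Var g(Y)&=\E\varsigma^2(X,L)+\Var h(X,L)\\
&\le(1+2C_0\Theta)\,\E\varsigma^2(X,L)\le(1+2C_0\Theta)\,\E\{g(Y)-g(X)\}^2 .
\end{align*}
Multiplying by $\mathcal Z$ and using both sides of \eqref{eq:sandwich},
\begin{equation}\label{eq:almost}
\inf_m\int(g-m)^2a\,dF\le\mathcal Z\Var g(Y)\le4(1+2C_0\Theta)\,\D(g).
\end{equation}

It remains to bound $\Theta$. On its support, $\pi$ is proportional to $e^{-W}$ with
\[
W=u+2(U(y)-u)_++\frac{\|x-y\|^2}{2\sigma^2}.
\]
Here $W\ge u>U(x)\ge u_0$, and taking $y=x$ and $u\downarrow U(x)$ shows that $\inf W=u_0$. Lemma~\ref{lem:dilate}(i) with $d=2p+1$ gives $\E(2p+2+L-u_0)^2\le16(p+1)^2$. Since $U(X)\le L$, Lemma~\ref{lem:dilate}(ii) yields
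\[
\Theta\le\frac{\E\|X-\bar x\|^2}{\sigma^2}+\E(L-u_0)^2\le16(p+1)^2\left(1+\frac{e\|\Sigma\|}{\sigma^2}\right).
\]
Together with \eqref{eq:almost} this proves \eqref{eq:jump}.

\subsection{Theorem~\ref{thm:jump} for general proposals}

Let $a_G$ and $\D_G$ refer to the proposal $N(x,I)$. Lemma~\ref{lem:local}, applied to both proposals, gives $a\le Ca_G$. So it suffices to show that $\D_G\le C\D$. For bounded $g$ put
\[
\Psi(z)=\int\{f(x)\wedge f(x+z)\}\{g(x+z)-g(x)\}^2dx,
\]
so that $2\D(g)=\int\Psi(z)q(\|z\|)\,dz$. Let $j\ge1$ be an integer. On the segment from $x$ to $x+jz$ the density is at least $f(x)\wedge f(x+jz)$. Splitting the segment into $j$ steps and using Cauchy--Schwarz gives $\Psi(jz)\le j^2\Psi(z)$. Hence $\int_{\|z\|\le j}\Psi\le j^{p+2}\int_{\|z\|\le1}\Psi$, and
\[
2\D_G(g)\le\sum_{j\ge1}e^{-(j-1)^2/2}j^{p+2}\int_{\|z\|\le1}\Psi(z)\,dz\le\frac{C}{q(1)}\,\D(g).
\]
Thus $\gamma>0$.

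\subsection{Sharpness of the factor $p^2$}

Let $p=m+2$ and write points as $(r,t,y)\in\R\times\R\times\R^m$. With $\Omega=\{(r,t):|t|<r-1\}$, take
\[
f(r,t,y)\propto e^{-3mr/2}\,1\{(r,t)\in\Omega,\ \|y\|<\varepsilon r\}.
\]
Under $F$ the variable $w=r-1$ has density proportional to $w(1+w)^me^{-3mw/2}$. Its ratio to the gamma density with shape $2$ and rate $m/2$ is decreasing, so $\E w^2\le24/m^2$. Therefore $\|\Sigma\|\le\operatorname{tr}\Sigma\le49/m^2$ for small $\varepsilon$.

Use the test function $g=t$ in \eqref{eq:gamma}. As $\varepsilon\to0$, the normalized marginal of $J$ in $(r,t,r',t')$ converges to the density on $\Omega\times\Omega$ proportional to
\[
e^{-3m(r\vee r')/2}\,(rr')^m\exp\left\{-\frac{(r-r')^2+(t-t')^2}{2\sigma^2}\right\}.
\]
Second moments converge too, by dominated convergence. Substituting $(r',t')=(r,t)+\sigma z$ and letting $\sigma\to0$ gives
\[
\limsup_{\sigma\to0}\ \limsup_{\varepsilon\to0}\ \frac{\gamma}{\sigma^2}\le\frac1{2V_m},
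\]
where $V_m$ is the variance of $t$ under the density proportional to $r^{2m}e^{-3mr/2}$ on $\Omega$. As $m\to\infty$, $r$ concentrates at $4/3$ under this density, so $V_m\to1/27$. Thus for suitable $\sigma$ and $\varepsilon$,
\[
\gamma\,(1+\|\Sigma\|/\sigma^2)=(\gamma/\sigma^2)(\sigma^2+\|\Sigma\|)\le C/m^2
\]
with $C$ universal. This completes the proof of Theorem~\ref{thm:jump}.

\section{Proofs for Section~\ref{sec:rate}}

Since $a\le1$, and by Jensen's inequality,
\begin{equation}\label{eq:Hfacts}
H(n+1)\ge e^{-1}H(n),\qquad H(2n)\ge H(n)^2 .
\end{equation}
Fix $x\in\X$ and let $\mu=\tilde P(x,\cdot)$. Its density $\varphi=d\mu/dF$ satisfies
\[
0\le\varphi\le B:=\frac{q(0)}{a(x)f(x)},
\]
and necessarily $B\ge1$. By reversibility, $\mu P^n$ has density $P^n\varphi$ with respect to $F$. In the next two subsections constants may depend on $x$.

\subsection{The upper bound in Theorem~\ref{thm:rate}}\label{app:upper}

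The following is the usual weak Poincar\'e argument \cite{alpw22,rw01}, with \eqref{eq:gamma} as its input.

\begin{lemma}\label{lem:decay}
There is $\kappa\in(0,1]$, depending only on the proposal and equal to $1$ for Gaussian proposals, such that
$\Var_F(P^ng)\le\frac54H(n)^{\kappa\gamma/2}$ whenever $0\le g\le1$.
\end{lemma}
\begin{proof}
If the increment density is a convolution $b*b$ with $b$ a bounded symmetric density, then the RWMH operator is positive semidefinite \cite{bax05}. Indeed,
\[
\iint g(x)g(y)\{f(x)\wedge f(y)\}\,(b*b)(x-y)\,dx\,dy=\int_0^\infty\big\|(g1\{f>\ell\})*b\big\|^2_{L^2(dx)}\,d\ell\ge0 .
\]
Gaussian densities have this form. In general $q(\|\cdot\|)\ge\kappa\,b*b$ for some $\kappa\in(0,1)$, where $b$ is uniform on the ball of radius $1/2$. Then $P=\kappa P_1+(1-\kappa)P_2$ for RWMH kernels $P_1$ and $P_2$ with $P_1$ positive semidefinite. So the spectrum of $P$ lies in $[\kappa-1,1]$, and $I-P^2\ge\kappa(I-P)$.

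Let $g_j=P^jg$ and $V_j=\Var_F(g_j)$, so that $V_j-V_{j+1}\ge\kappa\D(g_j)$. For $g_j$, the infimum in \eqref{eq:gamma} is attained at some $m\in[0,1]$. Hence for $0<\ell\le1$,
\[
V_j\le\int(g_j-m)^2dF\le\frac{\D(g_j)}{\gamma\ell}+F(a<\ell).
\]
Thus $V_{j+1}-F(a<\ell)\le(1-\kappa\gamma\ell)\{V_j-F(a<\ell)\}$. Iterating and applying Markov's inequality,
\[
V_n\le\tfrac14e^{-\kappa\gamma\ell n}+F(a<\ell)\le\tfrac14e^{-\kappa\gamma\ell n}+e^{\ell n}H(n).
\]
Take $\ell=-(2n)^{-1}\log H(n)\in(0,1/2]$.
\end{proof}

Condition on the time of the first acceptance, if it occurs within the first $n$ steps. Since total variation distance to $F$ is non-increasing in time,
\[
\Delta_{2n}(x)\le\{1-a(x)\}^n+\|\mu P^n-F\|_{TV}.
\]
For any measurable $A$, Cauchy--Schwarz and Lemma~\ref{lem:decay} give
\[
|\mu P^n(A)-F(A)|\le\|\varphi\|_{L^2(F)}\Var_F(P^n1_A)^{1/2}\le2B^{1/2}H(n)^{\kappa\gamma/4}.
\]
This proves \eqref{eq:explicit}, with $\kappa\gamma$ in place of $\gamma$ for a general proposal. Because $H(n)^{1/n}\to e^{-a_*}\ge e^{-a(x)}>1-a(x)$, one also has $\{1-a(x)\}^n\le CH(n)$. By \eqref{eq:Hfacts} and the monotonicity of $\Delta_n$, the upper bound in \eqref{eq:rate} follows with $c=\kappa\gamma/8$.

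\subsection{The lower bound in Theorem~\ref{thm:rate}}\label{app:lower}

Since $F(\{x\})=0$, one always has $\Delta_n(x)\ge\{1-a(x)\}^n>0$, as in \cite{brown22}. If $a_*>0$, then $H(n)\le e^{-na_*}$ and the claim follows. Assume from now on that $a_*=0$. It suffices to treat large $n$. The proof uses a regeneration construction \cite{nummelin84} whose regeneration measure is $\mu$. Fast convergence from $x$ forces short regeneration times, while long runs of rejections prevent them.

\emph{Step 1: reduction to $L^2$.} Let $d_n=\|P^n\varphi-1\|_{L^2(F)}$. By \eqref{eq:kernel},
\[
P^{n+1}(x,\cdot)-F=\{1-a(x)\}\{P^n(x,\cdot)-F\}+a(x)(\mu P^n-F),
\]
so $\|\mu P^n-F\|_{TV}\le2\Delta_n(x)/a(x)$. As $|P^n\varphi-1|\le B$,
\begin{equation}\label{eq:dDelta}
d_n^2\le4B\,\Delta_n(x)/a(x).
\end{equation}
Lemma~\ref{lem:decay} applied to $\varphi/B$, together with \eqref{eq:Hupper} for $s=1$, shows that $\sum_nd_n^{1/2}<\infty$. Note that \eqref{eq:Hupper} uses only Proposition~\ref{prop:cone} and the tail condition.

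The sequence $d_n$ is non-increasing with $d_0\le B$. By the spectral theorem and H\"older's inequality it is also log-convex. Fix $N\ge1$ and define $\beta_N\in[0,\infty]$ by $d_{2N}=Be^{-2\beta_NN}$. Then for every finite $\beta\in[0,\beta_N]$,
\begin{equation}\label{eq:logconvex}
d_{2j}\le Be^{-2\beta(j\wedge N)},\qquad j\ge0 .
\end{equation}

\emph{Step 2: minorization by $\mu$.} Let $D\subset\X$ be a closed ball of radius $r$ centered at $x$. There is $c>0$ such that
\[
\int_Dq(\|z-w\|)\,dw\ge c\,q(\|z-x\|)\qquad\text{for all }z .
\]
If $\|z-x\|\le r$, this holds because $q(2r)>0$ and $q(0)<\infty$. Otherwise $D$ contains the ball of radius $r/2$ centered at $x+r(z-x)/(2\|z-x\|)$, and every $w$ in that ball has $\|z-w\|\le\|z-x\|$.

Since $f$ is bounded above and below on $D$, for $y,w\in D$ one has $P(y,dw)\ge c\,dw$ and $\alpha(w,\cdot)\ge c\,\alpha(x,\cdot)$. Combining these bounds gives $P^2(y,\cdot)\ge\chi(y)\mu(\cdot)$, where $\chi=\eta1_D$ for some $\eta\in(0,1]$. Define the non-negative kernel
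\[
K(y,\cdot)=P^2(y,\cdot)-\chi(y)\mu(\cdot).
\]
As $\mu$ has no atoms, $K(y,\{y\})\ge\{1-a(y)\}^2$. Hence
\begin{equation}\label{eq:taulower}
\tau_n:=FK^{n+1}1\ge\int(1-a)^{2n+2}dF .
\end{equation}

\emph{Step 3: renewal identities.} For any probability measure $\lambda$, induction on $n$ gives
\[
\lambda P^{2n}=\lambda K^n+\sum_{j=1}^n(\lambda P^{2j-2}\chi)\,\mu K^{n-j}.
\]
Put $t_n=\mu K^n1$, $\bar b=\int\chi\,dF>0$, $b_0=1$, and $b_j=\mu P^{2j-2}\chi$ for $j\ge1$. Taking total masses with $\lambda=\mu$ and with $\lambda=F$ gives
\[
\sum_{j=0}^nb_jt_{n-j}=1,\qquad\tau_n=1-\bar b\sum_{j=0}^nt_j .
\]
Consequently $\sum_jt_j\le1/\bar b$ and, with $\tau_{-1}=1$,
\begin{equation}\label{eq:renewal}
\tau_n=\sum_{j=0}^n(b_j-\bar b)\,t_{n-j},\qquad\bar b\,t_n=\tau_{n-1}-\tau_n .
\end{equation}
Also $|b_j-\bar b|=|\langle P^{2j-2}\varphi-1,\chi\rangle|\le d_{2j-2}$ for $j\ge1$. In particular $\sum_n\tau_n<\infty$.

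\emph{Step 4: a weighted estimate.} Let $A=1+eB^{1/2}\sum_{j\ge0}d_{2j}^{1/2}$, and choose $\beta_0\in(0,1]$ with $(e^{\beta_0}-1)A/\bar b\le1/2$. Neither constant depends on $N$. Set $\beta=\beta_N\wedge\beta_0$ and $w_n=e^{\beta(n\wedge N)}$. Then $w_{i+j}\le w_iw_j$. By \eqref{eq:logconvex}, $w_jd_{2j-2}^{1/2}\le eB^{1/2}$ for $j\ge1$, and so $\sum_{j\ge0}w_j|b_j-\bar b|\le A$. The identities \eqref{eq:renewal} and summation by parts give
\[
\sum_{n\ge0}w_n\tau_n\le A\sum_{n\ge0}w_nt_n=\frac A{\bar b}\sum_{n\ge0}w_n(\tau_{n-1}-\tau_n)
\le\frac A{\bar b}\Big\{1+(e^\beta-1)\sum_{n\ge0}w_n\tau_n\Big\}.
\]
The sum on the left is finite because $w_n$ is bounded, so it is at most $2A/\bar b$. Keeping only the term $n=N$,
\begin{equation}\label{eq:tauupper}
\tau_N\le\frac{2A}{\bar b}\left(e^{-\beta_0N}+d_{2N}^{1/2}\right).
\end{equation}

\emph{Step 5: conclusion.} Take $N=\lceil n/2\rceil$. Since $a_*=0$ and $a$ is continuous, $F(a\le1/2)>0$. On $\{a\le1/2\}$ one has $1-a\ge e^{-2a}$, and conditioning on this event increases the mean of any decreasing function of $a$. Thus \eqref{eq:taulower} and \eqref{eq:Hfacts} give
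\[
\tau_N\ge F(a\le1/2)\,H(4N+4)\ge c\,H(n)^2 .
\]
As $H(n)^{1/n}\to1$, the term $e^{-\beta_0N}$ in \eqref{eq:tauupper} is negligible for large $n$, and so $d_{2N}^{1/2}\ge cH(n)^2$. By \eqref{eq:dDelta},
\[
\Delta_n(x)\ge\Delta_{2N}(x)\ge c\,d_{2N}^2\ge c\,H(n)^8 .
\]
This completes the proof of Theorem~\ref{thm:rate}.

\subsection{Theorem~\ref{thm:worst}(ii) and Theorem~\ref{thm:expfam}}\label{app:ridge}

Write points as $(t,y)\in\R\times\R^{p-1}$, with $p\ge2$.

\begin{lemma}\label{lem:ridge}
Suppose $\X$ contains $\R\times\{\|y\|<1\}$. Suppose also that for all large $R$ there are $G_R\ge1$ and $\eta_R>0$, with $\eta_R\to0$, such that
\begin{equation}\label{eq:ridge}
U(t,y)\ge U(R,0)+G_R\left(\frac{\|y\|}{\eta_R}-1\right)\qquad\text{whenever }|t-R|\le3 .
\end{equation}
Then $a_*=0$ and, for all large $R$ and all $n$,
\[
H(n)\ge c\,R^{-p}\exp\{-U(R,0)-C\,n\,\eta_R^{\,p-1}\}.
\]
\end{lemma}
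\begin{proof}
Let $D_R$ be the ball of radius $1/(2R)$ centered at $(R-1,0)$. Each of its points is a convex combination of $(R,0)$ and a point of norm at most $1/2$. Since $U(R,0)\to\infty$, convexity gives $U\le U(R,0)$ on $D_R$ for large $R$. Hence $F(D_R)\ge cR^{-p}e^{-U(R,0)}$.

If $x\in D_R$ and $(t,y)$ is within distance $1$ of $x$, then $|t-R|\le3$. By \eqref{eq:ridge} and $G_R\ge1$, it follows that $\alpha(x,(t,y))\le e^{1-\|y\|/\eta_R}$. Lemma~\ref{lem:local} now gives
\[
a(x)\le C\int_{\R^{p-1}}e^{1-\|y\|/\eta_R}dy\le C\eta_R^{\,p-1},\qquad x\in D_R .
\]
Thus $a_*=0$, and restricting the integral defining $H(n)$ to $D_R$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(ii)]
The function $(t,w)\mapsto|t|^sw^{1-s}$ on $w>0$ is the perspective of $|t|^s$. It is therefore convex, and it is non-increasing in $w$. Since $1-\|y\|$ is concave, \eqref{eq:extremal} is log-concave. The tail condition holds with $b=1/2$.

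Use $(1-r)^{1-s}\ge1+(s-1)r$ and $t^s\ge R^s+sR^{s-1}(t-R)$. For $R\ge6$ and $|t-R|\le3$ these give
\[
U(t,y)-U(R,0)\ge-6sR^{s-1}+(s-1)(R/2)^s\|y\| .
\]
So \eqref{eq:ridge} holds with $G_R=6sR^{s-1}$ and $\eta_R=C/R$, while $U(R,0)\le CR^s$. Taking $R=n^{1/(s+p-1)}$ in Lemma~\ref{lem:ridge} gives $H(n)\ge\exp\{-Cn^{s/(s+p-1)}\}$ for large $n$. Apply Theorem~\ref{thm:rate}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:expfam}]
For $\theta=(t,y)$, a Gaussian change of measure gives
\[
\psi(t,y)=\frac{t^2+\|y\|^2}2+\log\E\prod_{j=1}^{p-1}\cosh\{\omega(t+T)\,y_j\}.
\]
In particular $\psi(t,0)=t^2/2$. The function $\omega$ is increasing on $[0,\infty)$, and $\cosh r\ge e^{|r|}/2$. Restricting the expectation to $\{T\ge0\}$ therefore gives
\[
\psi(t,y)\ge t^2/2+\omega(t)\|y\|-p\log2,\qquad t\ge0 .
\]
For observations $x_1,\dots,x_N$, the posterior potential is, up to a constant,
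\[
U(\theta)=N\psi(\theta)+\frac{\|\theta\|^2}2-\sum_{i=1}^N\langle x_i,\theta\rangle .
\]
Hence there is $C_1\ge1$ such that, for large $R$ and $|t-R|\le3$,
\[
U(t,y)-U(R,0)\ge-C_1R+\tfrac12\,\omega(R-3)\|y\| .
\]
So \eqref{eq:ridge} holds with $G_R=C_1R$ and $\eta_R=2C_1R/\omega(R-3)\le C(\log R)/R$, while $U(R,0)\le CR^2$. With $R=n^{1/(p+1)}\log n$ one has $n\eta_R^{\,p-1}\le Cn^{2/(p+1)}$. Lemma~\ref{lem:ridge} gives $H(n)\ge\exp\{-Cn^{2/(p+1)}\log^2n\}$ for large $n$. Apply Theorem~\ref{thm:rate}.
\end{proof}

\section{Proofs for Section~\ref{sec:lines}}\label{app:lines}

The target in Theorem~\ref{thm:lines} has infinitely many ridges, which become narrower and point in different directions. No fixed distribution of directions can be aligned with all of them.

\emph{Construction.} For $k\ge2$ choose unit vectors $e_k$ and numbers $\delta_k\in(0,1)$ so that the sets of unit vectors
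\[
\mathcal V_k=\{v:\|\Pi_kv\|<\delta_k\}
\]
are disjoint, where $\Pi_k$ is the orthogonal projection onto $e_k^\perp$. For example, take $e_k$ at angle $2^{-k}$ in a fixed plane and $\delta_k=2^{-k-3}$. Put $\varepsilon_k=\delta_k/k$, $R_1=1$ and $R_k=2(R_{k-1}+1)/\varepsilon_k$. Up to an additive constant, let
\[
U(x)=\frac{\|x\|^2}2+\sum_{k\ge2}U_k(x),\qquad U_k(x)=\lambda_k\big\{\varepsilon_k(\langle x,e_k\rangle-R_k)+\|\Pi_kx\|\big\}_+ ,
\]
with $\lambda_k>0$ to be chosen. Each $U_k$ is convex and non-negative, and it vanishes when $\|x\|\le R_{k-1}+1$. So the sum is locally finite, and $U$ is finite and strongly convex.

Choose the $\lambda_k$ recursively. Let $z_k=R_ke_k$ and $W_k(x)=\|x\|^2/2+\sum_{j<k}U_j(x)$. Let $G_k\ge1$ be a Lipschitz constant for $W_k$ on the unit ball centered at $z_k$, and set $\lambda_k=10G_k/\varepsilon_k$.

\emph{Local coordinates.} Fix $k$ and write
\[
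x=z_k+\frac{t\,e_k/\varepsilon_k+y}{\lambda_k},\qquad t\in\R,\ y\in e_k^\perp .
\]
Then $U_k=(t+\|y\|)_+$ and $\|x-z_k\|\le(|t|+\|y\|)/(10G_k)$. By convexity, $W_k(x)\ge W_k(z_k)-G_k\|x-z_k\|$ for all $x$. The terms $U_j$ with $j>k$ are non-negative and vanish on the unit ball centered at $z_k$. Hence the density of $(t,y)$ under $F$ is $\mathcal Z_k^{-1}\exp\{-(t+\|y\|)_+-w(t,y)\}$ for a constant $\mathcal Z_k$, where
\begin{equation}\label{eq:w}
w\ge-\frac{|t|+\|y\|}{10}\ \text{ everywhere},\qquad w\le1\ \text{ when }|t|+\|y\|\le10 .
\end{equation}

\emph{Test functions.} Let $g_k=(1-|t|)_+$. By \eqref{eq:w}, $\int g_k^2\,dF\ge c/\mathcal Z_k$. Here and below the constants depend only on $p$. For a unit vector $v\notin\mathcal V_k$ put
\[
b=\frac{\varepsilon_k\langle v,e_k\rangle\,\Pi_kv}{\|\Pi_kv\|^2},\qquad h=(1-|t-\langle b,y\rangle|)_+ .
\]
Then $\|b\|\le1/k$, and $h$ is constant along every line in direction $v$. The difference $g_k-h$ is bounded by $\|y\|/k$ in absolute value, and it vanishes unless $|t|\le1+\|y\|/2$. On that set, \eqref{eq:w} gives $(t+\|y\|)_++w\ge0.35\|y\|-1.1$. Therefore
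\[
\int(g_k-h)^2dF\le\frac1{k^2\mathcal Z_k}\int_{\R^{p-1}}\|y\|^2(2+\|y\|)\,e^{1.1-0.35\|y\|}dy\le\frac C{k^2}\int g_k^2\,dF .
\]

Let $P=\int P_v\,\zeta(dv)$ be any line sampler, and let $\D_v$ be the Dirichlet form of $P_v$. For $v\notin\mathcal V_k$,
\[
\D_v(g_k)=\D_v(g_k-h)\le2\int(g_k-h)^2dF .
\]
For $v\in\mathcal V_k$ use $\D_v(g_k)\le2\int g_k^2\,dF$. Since $g_k$ is supported in $\{\|x\|\ge R_k-1\}$, Cauchy--Schwarz gives $\Var_F(g_k)\ge\frac12\int g_k^2\,dF$ for large $k$. Hence
\[
\Gap(P)\le Ck^{-2}+4\,\zeta(\mathcal V_k).
\]
The sets $\mathcal V_k$ are disjoint, so the right side tends to zero and $\Gap(P)=0$. A geometrically ergodic reversible chain has a positive spectral gap \cite[Theorem 2.1]{rr97}, which completes the proof of Theorem~\ref{thm:lines}.

\end{appendices}

\end{document}
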